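# A production-transportation problem with stochastic demand: a convergence exponent independent of the number of factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmberg and Tuy proved convergence, without a rate, of a rectangular branch and bound method for a problem with $m$ factories, $n$ customers, concave production costs, linear transportation costs and convex demand penalties. We keep their assumption that the slopes of the penalties are bounded below, and allow nondecreasing production costs that are concave on each of finitely many intervals, with jumps in between. We give a method whose optimality gap after $k$ iterations is $O(1/k^2)$ for every $m$. It finds an $\varepsilon$-optimal solution from $O(\varepsilon^{-1/2})$ convex transportation subproblems, which need only be solved approximately. The constant is explicit. It is exponential in $m$, and polynomial in $n$ for fixed $m$. For $n\ge m$, partitioning the production space and underestimating the production cost by convex functions can require $\Omega(\varepsilon^{-m/2})$ subproblems, while the exponent $1/2$ is optimal among deterministic methods that access the production costs through values and derivatives. Under the Exponential Time Hypothesis, the exponents of $n$ and $1/\varepsilon$ in the running time cannot both be $o(m)$. We also show that the original method, with convex envelopes in place of chords, is finite for $\varepsilon>0$ for all nondecreasing lower semicontinuous production costs.

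**Key words.** transportation – d.c. optimization – branch-and-bound – decomposition – rate of convergence

## 1. Introduction

A firm that produces under economies of scale and sells under uncertain demand faces two kinds of nonlinear cost. Its production costs are concave, and often jump when a factory is opened. Its expected shortage and holding costs are convex. When the two are linked by a transportation network, the result is a d.c. program that may have many local minima.

Holmberg and Tuy [6] solve this problem by branching on rectangles in the space of the $m$ production levels. Their main theorem says that the method is finite for each tolerance $\varepsilon>0$ and convergent for $\varepsilon=0$, even if the production costs are discontinuous at the origin. It gives no bound on the number of iterations, and it assumes that the convex subproblems are solved exactly.

Bounds are known for related nonconvex problems. They have the form $O(\varepsilon^{-d/2})$, where $d$ is the number of directions in which curvature has to be approximated; see Vavasis [15] and, recently, Pirani [9]. For the present problem this suggests the order $\varepsilon^{-m/2}$, and we show that no branching rule can bring the method of [6] below that order.

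In this paper we use the network to remove $m$ from the exponent. Some optimal solution splits into separate *districts*, in each of which at most one factory operates away from a breakpoint of its cost function. For fixed $m$, polynomially many candidate districts suffice, and they can be listed without knowing the values of the nonlinear costs. Each district is nonconvex in one variable only. By keeping a separate partition for each district we make the work on different districts add up, whereas in a rectangular partition it multiplies.

The main result (Theorem 1) applies when each production cost is nondecreasing and has $b$ concave pieces; the case of [6] is $b=1$. After $k$ iterations, the gap between the upper and lower bounds is at most

$$\frac{9\,bVR^2}{2k^2},\qquad\text{where}\quad R=m(b+1)^{m-1}\binom{n+m-1}{m-1}. \tag{1}$$

Here $V$ is a bound, defined in section 2, on the savings that production can bring. No smoothness or nondegeneracy is required. Since $R$ grows quickly with $m$, the gain concerns high accuracy with a moderate number of factories.

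Section 2 states the problem and the assumptions. The method is described in section 3 and analysed in section 4. Section 5 discusses earlier work, and proves that the method of [6] does not need concavity. Section 6 contains an example and the lower bounds, and section 7 concludes.

## 2. The problem

Let $x_{ij}\ge0$ be the shipment from factory $i$ to customer $j$, at unit cost $c_{ij}$. We always write $z_i=\sum_jx_{ij}$ and $y_j=\sum_ix_{ij}$. With capacities $S_i>0$ and $X=\{x\ge0: z_i\le S_i\ \forall i\}$, the problem is

$$v^*=\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^m\sum_{j=1}^nc_{ij}x_{ij}+\sum_{j=1}^nf_j(y_j)+\sum_{i=1}^mg_i(z_i). \qquad\text{[P]}$$

A point $x\in X$ is *$\varepsilon$-optimal* if $F(x)\le v^*+\varepsilon$. We use three assumptions.

**(A1)** Each $f_j:[0,\infty)\to\mathbb R$ is convex, and a number $\xi_j$ is known such that $f_j(y)+\xi_jy$ is nondecreasing.

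**(A2)** Each $g_i:[0,S_i]\to\mathbb R$ is nondecreasing and lower semicontinuous, with $g_i(0)=0$.

**(A3)** *Breakpoints* $0=s_{i0}<s_{i1}<\dots<s_{ib}=S_i$ are known such that $g_i$ is concave on each *piece* $[s_{i,r-1},s_{ir}]$.

For an expected shortage and holding cost, (A1) holds with $\xi_j$ equal to the unit shortage cost, whatever the demand distribution (with finite mean). The convergence proof in [6] uses the same inequality. Assumption (A3) permits an upward jump just after each breakpoint, so it covers staircase costs and several set-up charges at one factory.

By (A1) each $f_j$ is continuous, also at $0$. Hence $F$ is lower semicontinuous and the minimum is attained. Put

$$\pi_i=\max_j(\xi_j-c_{ij}),\qquad V=\sum_{i=1}^m\pi_iS_i.$$

Increasing the $\xi_j$ if necessary, we assume that all $\pi_i>0$.

**Lemma 1.** *If row $i$ of $x$ is scaled down so that $z_i$ decreases by $t$, then the sum of the transportation costs and the penalties increases by at most $\pi_it$.*

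*Proof.* Let $x_{ij}$ decrease by $t_j\ge0$. By (A1) the increase is at most $\sum_j(\xi_j-c_{ij})t_j\le\pi_it$. □

## 3. Solution method

In this section and the next we assume (A1)–(A3). We first remove the jumps, then decompose the problem, and finally describe the bounding and the branching.

The first step extends Remark 1 of [6]. Put $h_i(0)=0$ and, for $r=1,\dots,b$ in turn,

$$h_i(t)=\min\{g_i(t),\ h_i(s_{i,r-1})+\pi_i(t-s_{i,r-1})\},\qquad t\in[s_{i,r-1},s_{ir}]. \tag{2}$$

The definition is consistent at the breakpoints because $h_i\le g_i$. Let $H$ be the function $F$ with every $g_i$ replaced by $h_i$.

**Proposition 1.** *On each piece, $h_i$ is concave with difference quotients in $[0,\pi_i]$. From any $x\in X$ one obtains, by scaling rows, a point $\hat x\in X$ with $F(\hat x)\le H(x)$. Hence $H$ is continuous and $\min_XH=v^*$.*

*Proof.* On a piece, $h_i$ is the minimum of two concave nondecreasing functions. By (2), the difference quotients taken from the left endpoint are at most $\pi_i$. By concavity, so are all the others.

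Induction on $r$ in (2) gives, for every $t$, a point $t'\le t$, equal to $t$ or to a breakpoint, with $h_i(t)=g_i(t')+\pi_i(t-t')$. Scale each row of $x$ so that its sum drops from $z_i$ to $z_i'$, and call the result $\hat x$. Lemma 1 gives $F(\hat x)\le H(x)$. Since also $H\le F$, the two minima agree. □

We call $\hat x$ the *repair* of $x$.

An *assignment* is a map $a$ from the customers to the factories. Its *load vector* $\nu$ is given by $\nu_i=|a^{-1}(i)|$. There are $\binom{n+m-1}{m-1}$ load vectors. For each of them, let $a_\nu$ be the assignment with load vector $\nu$ that minimizes $\sum_jc_{a(j)j}$. Ties are broken by minimizing $\sum_j\omega_{a(j)j}$, where $\omega_{ij}=i\,m^j$.

The last sum is different for different assignments, so $a_\nu$ is unique. It is found by solving a linear transportation problem with unit demands and a lexicographic objective. For all sufficiently small $\theta>0$, $a_\nu$ is the unique cheapest assignment with load vector $\nu$ for the costs $c+\theta\omega$.

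**Definition 1.** *A district $D$ consists of*

- *a load vector $\nu$ and a set $I$ of factories whose customer set $J=a_\nu^{-1}(I)$ is nonempty;*
- *a factory $i\in I$, called the free factory;*
- *a positive breakpoint $\sigma_l\in\{s_{l1},\dots,s_{lb}\}$ for each $l\in I\setminus\{i\}$.*

*A plan is a set of districts with a common load vector, whose factory sets are pairwise disjoint and whose customer sets cover all customers.*

With $R$ as in (1), at most $R/m$ districts have a given free factory. A plan has at most $m$ districts, and their customer sets are disjoint. For a district $D$ put

$$X_D=\{x\in\mathbb R_+^{I\times J}:\ z_i\le S_i,\ \ z_l=\sigma_l\ \ \forall l\in I\setminus\{i\}\},$$

$$H_D(x)=\sum_{l\in I}\sum_{j\in J}c_{lj}x_{lj}+\sum_{j\in J}f_j(y_j)+\sum_{l\in I}h_l(z_l),\qquad v_D=\min_{X_D}H_D.$$

Given a plan $\mathcal D$ and points $x_D\in X_D$ for $D\in\mathcal D$, we *assemble* a point $x\in X$ by setting all other shipments to zero. Since $h_l(0)=0$,

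$$H(x)=\sum_{D\in\mathcal D}H_D(x_D). \tag{3}$$

The method rests on the following exact decomposition.

**Proposition 2.** $v^*=\min\left\{\sum_{D\in\mathcal D}v_D:\ \mathcal D\text{ is a plan}\right\}$.

*Proof.* By (3) and Proposition 1, every plan gives a sum of at least $v^*$. It remains to find a minimizer of $H$ that is assembled from a plan.

Let $x^0$ minimize $H$ over $X$, and let $P_i$ be a piece containing $z_i^0$. On the polytope

$$\Pi=\{x\ge0:\ y_j=y_j^0\ \forall j,\ \ z_i\in P_i\ \forall i\}$$

the penalties are constant, so $H$ is concave. Write $H^\theta(x)=H(x)+\theta\sum_{i,j}\omega_{ij}x_{ij}$. Choose $\theta>0$ so small that the above characterization of $a_\nu$ holds for all $\nu$, and that any vertex of $\Pi$ minimizing $H^\theta$ among the vertices also minimizes $H$ among them. Let $x$ be such a vertex. By concavity it minimizes both functions over $\Pi$, and so $H(x)=v^*$. Let $G$ be the bipartite graph on the factories and customers with the edges $\{ij:x_{ij}>0\}$.

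We claim that each component of $G$ contains at most one factory whose output is not a breakpoint. Otherwise, join two such factories by a path, and alternately add and subtract $t$ along it. This changes no $y_j$, and no output except those of the two end factories, which lie in the interiors of their pieces. For small $t$ of either sign the result stays in $\Pi$. This is impossible at a vertex.

Next, every nonnegative matrix with the same row and column sums as $x$ lies in $\Pi$. Hence $x$ solves the linear transportation problem with these sums and the costs $c+\theta\omega$. By linear programming duality there are numbers $u_1,\dots,u_m$ such that

$$x_{ij}>0\quad\Longrightarrow\quad i\in\arg\min_l\,(u_l+c_{lj}+\theta\omega_{lj}). \tag{4}$$

If $y_j>0$, let $a(j)$ be any neighbour of $j$ in $G$. If $y_j=0$, let $a(j)$ be any minimizer in (4). Then $a$ minimizes

$$\sum_j\bigl(u_{a(j)}+c_{a(j)j}+\theta\omega_{a(j)j}\bigr)$$

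over all assignments. The sum $\sum_ju_{a(j)}$ depends only on the load vector. Therefore $a=a_\nu$, where $\nu$ is the load vector of $a$.

For each component of $G$, let $I$ be its set of factories, and form a district if $J=a^{-1}(I)$ is nonempty. Its free factory is the one whose output is not a breakpoint, or any member of $I$ if there is none. The other members of $I$ are not isolated in $G$, so their outputs are positive breakpoints, which we take as the $\sigma_l$. These districts form a plan.

If $x_{ij}>0$, then $i$ and $a(j)$ are both neighbours of $j$ and lie in one component. Thus $(i,j)\in I\times J$ for one of the districts, and $x$ is assembled from the plan. By (3), $v^*=H(x)\ge\sum_Dv_D$. □

We turn to bounding. Let $D$ have free factory $i$. An interval $T$ is *dyadic of depth $d$* if it arises from a piece of $g_i$ by $d\ge0$ successive halvings. Let $L_T$ be the affine function that equals $h_i$ at both ends of $T$, so that $L_T\le h_i$ on $T$. The subproblem is

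$$\min\{H_D(x)-h_i(z_i)+L_T(z_i):\ x\in X_D,\ z_i\in T\}. \qquad[\mathrm{CP}(D,T)]$$

It is feasible because $J\neq\emptyset$. All outputs except $z_i$ are fixed, so it is a convex stochastic transportation problem of the kind used for bounding in [6], on a subnetwork.

To *solve* $[\mathrm{CP}(D,T)]$ will mean to find a lower bound $\beta(D,T)$ on its optimal value, and a feasible point $x(D,T)$ whose objective value exceeds $\beta(D,T)$ by at most

$$\eta(T)=\tfrac14\,\pi_i\,2^{-d}\,|T|. \tag{5}$$

Here $|T|$ is the length of $T$. The tolerance (5) is positive and does not depend on $\varepsilon$. The *error* of the pair $(D,T)$ is

$$e(D,T)=H_D(x(D,T))-\beta(D,T).$$

**Algorithm D.**

*Initialization.* Choose $\varepsilon\ge0$. For each district $D$, let the list $\mathcal T_D$ consist of the $b$ pieces of its free factory.

*Iteration $k=1,2,\dots$*

(i) Solve $[\mathrm{CP}(D,T)]$ for all $D$ and all $T\in\mathcal T_D$ not treated before. For each $D$, let $T_D\in\mathcal T_D$ have the least bound $\beta(D,T)$.

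(ii) Find a plan $\mathcal D_k$ minimizing $\sum_{D\in\mathcal D}\beta(D,T_D)$, and let $\beta_k$ be the minimum. Assemble the points $x(D,T_D)$, $D\in\mathcal D_k$, and let $\hat x^k$ be the repair of the result.

(iii) Let the incumbent $x^k$ be the best of $\hat x^1,\dots,\hat x^k$, and put $\Delta_k=F(x^k)-\max_{l\le k}\beta_l$. If $\Delta_k\le\varepsilon$, stop.

(iv) Choose $D\in\mathcal D_k$ with the largest error $e(D,T_D)$. In $\mathcal T_D$, replace $T_D$ by its two halves.

## 4. Convergence

Each list $\mathcal T_D$ covers the whole range of the free factory, so $\beta(D,T_D)\le v_D$. Proposition 2 then gives

$$\beta_k\le v^*\qquad\forall k. \tag{6}$$

The rate follows from a count of the intervals that can have a large error.

**Lemma 2.** *Let $D$ have free factory $i$, and let $\delta>0$. However the subproblems are solved within the tolerance (5), fewer than $3\sqrt{b\pi_iS_i/(2\delta)}$ dyadic intervals $T$ satisfy $e(D,T)\ge\delta$.*

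*Proof.* For $T=[p,q]$ let $\kappa(T)=h_i'(p+)-h_i'(q-)\ge0$. For $p<t<q$,

$$h_i(t)-L_T(t)=\frac{(t-p)(q-t)}{q-p}\left(\frac{h_i(t)-h_i(p)}{t-p}-\frac{h_i(q)-h_i(t)}{q-t}\right)\le\frac{|T|}{4}\,\kappa(T).$$

Together with (5), this shows that an interval of depth $d$ satisfies

$$e(D,T)\le\frac{|T|}{4}\bigl(\kappa(T)+\pi_i2^{-d}\bigr). \tag{7}$$

Fix a piece of length $\ell$. It contains $2^d$ intervals of depth $d$. By Proposition 1, their numbers $\kappa(T)$ add up to at most $\pi_i$. The right-hand sides of (7) therefore add up to at most $\pi_i\ell\,2^{-d}/2$. With $B=\pi_i\ell/(2\delta)$, at most $\min\{2^d,B2^{-d}\}$ of these intervals have error at least $\delta$.

Let $d_0\in\mathbb Z$ be such that $\tau=2^{d_0}/\sqrt B$ lies in $(1/2,1]$. Summing over all integers on the right, we get

$$\sum_{d\ge0}\min\{2^d,B2^{-d}\}<\sum_{d\le d_0}2^d+\sum_{d>d_0}B2^{-d}=\Bigl(2\tau+\frac1\tau\Bigr)\sqrt B\le3\sqrt B.$$

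Finally, the square roots of the lengths of the $b$ pieces add up to at most $\sqrt{bS_i}$, by the Cauchy–Schwarz inequality. □

**Theorem 1.** *Assume (A1)–(A3), and let $R$ be as in (1). At every iteration $k$ of Algorithm D,*

$$0\le F(x^k)-v^*\le\Delta_k\le\frac{9\,bVR^2}{2k^2}. \tag{8}$$

*For $\varepsilon>0$ the algorithm stops with an $\varepsilon$-optimal solution after solving at most*

$$bR+3R\sqrt{2bV/\varepsilon} \tag{9}$$

*subproblems. For $\varepsilon=0$, either it stops with an optimal solution, or every cluster point of $\{x^k\}$ and of $\{\hat x^k\}$ is optimal for* [P].

*Proof.* Fix $\gamma>0$, and consider an iteration $k$ with

$$F(\hat x^k)-\beta_k\ge\gamma. \tag{10}$$

By Proposition 1 and (3),

$$F(\hat x^k)-\beta_k\le\sum_{D\in\mathcal D_k}e(D,T_D).$$

A plan has at most $m$ districts. So the pair $(D,T_D)$ that step (iv) chooses, or would choose if the algorithm did not stop, has error at least $\gamma/m$.

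A chosen interval never returns to its list, so different iterations give different pairs. By Lemma 2 and the Cauchy–Schwarz inequality, the number of iterations satisfying (10) is less than

$$\frac Rm\sum_{i=1}^m3\sqrt{\frac{b\,m\,\pi_iS_i}{2\gamma}}\ \le\ 3R\sqrt{\frac{bV}{2\gamma}}\ =:K(\gamma). \tag{11}$$

If $\Delta_k>0$, then all the iterations $1,\dots,k$ satisfy (10) with $\gamma=\Delta_k$. Hence $k<K(\Delta_k)$, which gives the last inequality in (8). The others follow from the feasibility of $x^k$ and from (6).

If $\varepsilon>0$, every iteration that reaches step (iv) satisfies (10) with $\gamma=\varepsilon$. There are thus fewer than $K(\varepsilon)$ bisections. Each creates two subproblems, and there are at most $bR$ initial ones. This proves (9).

If $\varepsilon=0$ and the algorithm stops, then $x^k$ is optimal by (8). If it does not stop, then for each $\gamma>0$ only finitely many iterations satisfy (10). By (6), $F(\hat x^k)\to v^*$, and hence $F(x^k)\to v^*$. Since $X$ is closed and $F$ is lower semicontinuous, all cluster points of both sequences are optimal. □

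*Remark 1.* Step (ii) involves no continuous optimization. Fix $\nu$. For a nonempty set $I$ of factories, let $\psi(I)$ be the least $\beta(D,T_D)$ among the districts with this $\nu$ and $I$, and let $\psi(I)=0$ if $a_\nu^{-1}(I)=\emptyset$. The best plan with load vector $\nu$ has the value $\Psi(\{1,\dots,m\})$, where

$$\Psi(\emptyset)=0,\qquad\Psi(U)=\min_{\emptyset\ne I\subseteq U}\{\psi(I)+\Psi(U\setminus I)\}.$$

So $\mathcal D_k$ is found with $O\bigl(R+3^m\binom{n+m-1}{m-1}\bigr)$ additions and comparisons, independently of $k$. If the lists are kept as heaps, then for fixed $m,n,b,V$ the work outside the subproblems is $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ arithmetic operations and $O(\varepsilon^{-1/2})$ function evaluations.

*Remark 2.* If $\varepsilon>0$ is fixed in advance, step (ii) need only be done once. Treat each district separately, bisecting its interval $T_D$ of least bound until $e(D,T_D)<\varepsilon/m$, and then carry out step (ii). The errors in the resulting plan add up to less than $\varepsilon$, and (11) again gives the bound (9).

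## 5. Relations to previously known methods

**I.** The method of Holmberg and Tuy [6], which we call Algorithm HT, descends from those of Falk and Soland [3] and Soland [12]. It starts from $\Omega=\prod_i[0,S_i]$. For a rectangle $M=\prod_i[p_i,q_i]$, let $L_{M,i}$ be the convex envelope of $g_i$ on $[p_i,q_i]$. In the concave case of [6] this is the chord.

The bound $\beta(M)$ is the exact optimal value of [P] with $z\in M$ and with $g_i$ replaced by $L_{M,i}$. The minimizers are used to update the incumbent value INV. Rectangles with $\beta(M)\ge\mathrm{INV}-\varepsilon$ are discarded, and the algorithm stops if none remains. Otherwise it takes a remaining rectangle $M_k$ of least bound, whose subproblem solution has the outputs $\bar z$. It cuts $M_k$ at $z_i=\bar z_i$, where $i$ maximizes $g_i(\bar z_i)-L_{M_k,i}(\bar z_i)$.

For general discontinuous separable programs this way of cutting can fail [3]. Holmberg and Tuy justify it for [P] with concave costs. More recently, Hübner, Gupte and Rebennack [7] gave a convergent spatial branch and bound method for lower semicontinuous piecewise linear costs. We now show that the statements of [6, Theorem 1] on termination and on the incumbents need neither concavity nor piecewise linearity. Infinitely many jumps are allowed. As in [6], the starting point is that a subproblem solution avoids slopes above $\pi_i$.

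**Theorem 2.** *Assume only (A1) and (A2). For $\varepsilon>0$, Algorithm HT with convex envelopes stops with an $\varepsilon$-optimal solution after at most*

$$\prod_{i=1}^m\max\left\{1,\ \frac{m\,(g_i(S_i)+\pi_iS_i)}{\varepsilon}\right\}$$

*iterations. For $\varepsilon=0$, either it stops with an optimal solution, or every cluster point of the incumbents is optimal.*

*Proof.* Give an interval $[p,q]\subseteq[0,S_i]$ the weight

$$\mu_i([p,q])=g_i(q)-g_i(p)+\pi_i(q-p).$$

Suppose that $\mathrm{INV}-\beta(M_k)>m\delta$ for some $\delta>0$, and that side $i$ of $M_k$, say $[p,q]$, is cut at $w$. Write $L=L_{M_k,i}$. Since INV is at most the true cost of the subproblem solution, the choice of $i$ gives $g_i(w)-L(w)>\delta$. We claim that both parts of $[p,q]$ have weight above $\delta$.

The constant $g_i(p)$ is a convex minorant of $g_i$ on $[p,q]$, so $L(w)\ge g_i(p)$. Hence $\mu_i([p,w])\ge g_i(w)-g_i(p)>\delta$.

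By Carathéodory's theorem, $L(w)$ is the infimum of $\theta g_i(u)+(1-\theta)g_i(u')$ over all $u,u'\in[p,q]$ and $\theta\in[0,1]$ with $\theta u+(1-\theta)u'=w$. By lower semicontinuity the infimum is attained. Since $L(w)<g_i(w)$, we may take $u<w<u'$.

Lowering output $i$ from $w$ to $u$ is feasible in the subproblem. Optimality and Lemma 1 therefore give

$$L(w)-g_i(u)\le L(w)-L(u)\le\pi_i(w-u).$$

So the line through $(u,g_i(u))$, $(w,L(w))$ and $(u',g_i(u'))$ has slope at most $\pi_i$. As $g_i$ is nondecreasing,

$$\delta<g_i(w)-L(w)\le g_i(u')-L(w)\le\pi_i(q-w)\le\mu_i([w,q]).$$

This proves the claim.

Let $\varepsilon>0$ and $\delta=\varepsilon/m$. Then the claim applies to every cut. At iteration $k$, the rectangle $\Omega$ is divided into $k$ rectangles, including the discarded ones. Side $i$ of each has weight at least $\min\{\delta,\mu_i([0,S_i])\}$. The product of the side weights is additive under cuts, so

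$$k\prod_i\min\{\delta,\mu_i([0,S_i])\}\le\prod_i\mu_i([0,S_i]).$$

This is the stated bound. At termination, for any $\varepsilon\ge0$, a rectangle containing an optimal output vector has been discarded, so $\mathrm{INV}\le v^*+\varepsilon$.

Now let $\varepsilon=0$, and suppose that the algorithm is infinite and that $\mathrm{INV}>v^*+\gamma$ throughout, for some $\gamma>0$. Then no rectangle containing an optimal output vector is ever discarded. Hence $\beta(M_k)\le v^*$ for all $k$, and the count above with $\delta=\gamma/m$ gives a contradiction. Thus $\mathrm{INV}\to v^*$, and the lower semicontinuity of $F$ completes the proof. □

**II.** Several ingredients of Algorithm D have classical counterparts.

- The fact that at most one output per component is not a breakpoint parallels the lot-sizing results of Florian and Klein [4] and Swoveland [13]. For the convex stochastic transportation problem, Qi [10] works with the components of a forest.
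- For known demand and a fixed number of factories, Tuy, Ghannadan, Migdalas and Värbrand [14] obtain a strongly polynomial algorithm by enumeration. There an optimum lies at a vertex of the feasible set, which need not be true under convex penalties.
- The quadratic convergence of chord approximations in one variable is familiar from the sandwich algorithm [11]. Lemma 2 is a version of it that includes the error of the subproblem solver.
- Solving independent components separately is the principle behind recursive decomposition [5]. In [P] the network is complete, so the components are not available in advance. Proposition 2 supplies them.

One can also approximate each $g_i$ separately by a piecewise linear function with few pieces, as Magnanti and Stratila do [8]. This leaves a nonconvex problem, and enumerating its combinations of pieces brings $m$ back into the exponent of $1/\varepsilon$.

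## 6. Illustrative example and lower bounds

Let $n\ge m$. For all $i$ let $S_i=1$ and $g_i(t)=t-t^2/2$. Let $c_{ii}=0$, and $c_{ij}=1$ for $j\ne i$. Every demand is uniform on $[0,2]$, with unit shortage and holding costs equal to $1$, so that

$$f_j(y)=1-y+y^2/2\qquad(0\le y\le2).$$

Here $b=1$, $\pi_i=1$ and $V=m$.

Removing a shipment with $j\ne i$ never increases $F$. Moreover $g_i(t)+f_i(t)=1$ on $[0,1]$. Hence $v^*=n$, and for every $z\in\Omega$ the *diagonal* solution, with $x_{ii}=z_i$ and all other shipments zero, is optimal. Write $g(z)=\sum_ig_i(z_i)$.

**Proposition 3.** *Consider this example, with $\varepsilon>0$.*

*(a) Let $\Omega$ be covered by convex sets $M\subseteq\Omega$. On each $M$, let a bound $\beta(M)$ be obtained from* [P] *by requiring $z\in M$ and replacing $g$ by a convex minorant on $M$. If all $\beta(M)\ge v^*-\varepsilon$, then there are at least $(8\varepsilon)^{-m/2}$ sets. In particular, Algorithm HT needs at least that many iterations, whatever cutting rule is used.*

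*(b) Suppose that a deterministic method accesses the production costs only through values and one-sided derivatives, and returns an $\varepsilon$-optimal solution for every instance with $b=1$. Then it makes at least $m\sqrt{V/(8\varepsilon)}-3m$ evaluations of the functions $g_i$ on the example.*

*Proof.* (a) Let $z,z'\in M$ have midpoint $w$. The value of the minorant at $w$ is at most

$$\tfrac12\bigl(g(z)+g(z')\bigr)=g(w)-\tfrac18\|z-z'\|^2.$$

The diagonal solution with outputs $w$ shows that $\beta(M)\le v^*-\|z-z'\|^2/8$. Hence $M$ has diameter at most $\sqrt{8\varepsilon}$, and volume at most $(8\varepsilon)^{m/2}$. The volume of $\Omega$ is $1$, which gives the count. When Algorithm HT stops, all its rectangles satisfy $\beta(M)\ge\mathrm{INV}-\varepsilon\ge v^*-\varepsilon$.

(b) Suppose that the method evaluates $g_i$ at $N_i$ points and returns $x$. There is a closed subinterval of $[0,1]$ of length $1/(N_i+3)$ that avoids these points and $z_i$. For each $i$, replace $g_i$ on this interval by its chord.

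The new costs are concave and nondecreasing, and they give the same answers. So the method again returns $x$, whose cost is unchanged and at least $n$. The diagonal solution at the midpoints of the intervals now costs $n-\frac18\sum_i(N_i+3)^{-2}$. Therefore $\sum_i(N_i+3)^{-2}\le8\varepsilon$. By the convexity of $t^{-2}$, the mean of the numbers $N_i+3$ is at least $\sqrt{m/(8\varepsilon)}$. □

Algorithm D uses only values of the $g_i$, so by Remark 1 and part (b) its exponent is optimal. To compare it with Algorithm HT, take $m=n=5$ and $\varepsilon=10^{-6}$. Then $R=10080$, and (9) guarantees fewer than $10^8$ subproblems. Algorithm HT needs more than $5\cdot10^{12}$.

It remains to account for the factor of order $n^{m-1}$ in (9). We show that customers can encode interactions between the marginal costs of two factories.

Let $U=\{0,\dots,N\}$ and $W:U^2\to\mathbb Z$. For $1\le s,t\le N$ put

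$$\partial W(s,t)=W(s,t)-W(s-1,t)-W(s,t-1)+W(s-1,t-1),$$

and put $\partial W(s,t)=0$ if $s>N$ or $t>N$. Define

$$d_W(p,q)=\partial W(p,q)-\partial W(p+1,q+1).$$

The next identity is in the spirit of the representation of Monge matrices by mixed differences [1].

**Lemma 3.** *There are functions $W_1,W_2:U\to\mathbb Z$ such that*

$$W(s,t)=W_1(s)+W_2(t)+\sum_{p,q=1}^Nd_W(p,q)\min\{0,\,s-p,\,t-q\}.$$

*Proof.* The mixed difference of $\min\{0,s-p,t-q\}$ is $1$ if $s-p=t-q\le0$, and $0$ otherwise. So the mixed difference of the double sum at $(s,t)$ is $\sum_{r\ge0}d_W(s+r,t+r)=\partial W(s,t)$. Thus $W$ minus the double sum has zero mixed differences, and is a function of $s$ plus a function of $t$. □

We use the theorem of Chen, Huang, Kanj and Xia [2]: under the Exponential Time Hypothesis, there is no computable function $C$ such that the existence of a $k$-clique in a graph with $N$ vertices can be decided in time $C(k)N^{o(k)}$.

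**Theorem 3.** *Consider instances of* [P] *with $b=1$ and with piecewise linear costs given explicitly by integers, and let $\Lambda$ be the input length. Under the Exponential Time Hypothesis, no algorithm finds an $\varepsilon$-optimal solution of every such instance in time $C(m)\,(nV/\varepsilon)^{o(m)}\Lambda^{O(1)}$ with $C$ computable.*

*Proof.* Take a graph on the vertex set $U$ and an integer $k$ with $2\le k\le N+1$. Let $A(s,t)=0$ if $st$ is an edge, and $A(s,t)=1$ otherwise, including when $s=t$. Put

$$B(s,t)=2s(2N+1-s)\,t,\qquad Q(s,t)=(s+t-N)^2.$$

For $1\le s,t\le N$ we have $|\partial A|\le2$, $\partial B(s,t)=4(N+1-s)$ and $\partial Q=2$. Hence $d_A\ge-4$, $d_B\ge4$ and $d_Q\ge0$ on $\{1,\dots,N\}^2$. So the coefficients in Lemma 3 are nonnegative for each of $A+B$, $B$ and $Q$.

Let $\Gamma=2kN(N+1)$. For $\lambda=(u_1,\dots,u_k,u_1',\dots,u_k')\in U^{2k}$ define

$$E(\lambda)=\sum_{r<l}\bigl[(A+B)(u_r,u_l)+B(u_r,u_l')-B(u_r,N)\bigr]+\Gamma\sum_lQ(u_l,u_l').$$

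With $t_l=u_l+u_l'-N$, this equals

$$\sum_{r<l}A(u_r,u_l)+\sum_l\Bigl[\Gamma t_l^2+t_l\sum_{r<l}B(u_r,1)\Bigr].$$

The innermost sum lies in $[0,\Gamma]$, and $t_l$ is an integer. So each bracket is nonnegative, and it vanishes if $t_l=0$. Therefore $\min E=0$ if the graph has a $k$-clique, and $\min E\ge1$ otherwise.

Apply Lemma 3 to the $k^2$ terms in the definition of $E$ that involve two variables, and drop zero coefficients. This gives

$$E(\lambda)=E_0+\sum_{i=1}^{2k}\rho_i(\lambda_i)+\sum_{j=1}^nd_j\min\{0,\ \lambda_{i(j)}-p_j,\ \lambda_{i'(j)}-q_j\}.$$

Here $n\le k^2N^2$, $d_j>0$, $i(j)\ne i'(j)$ and $1\le p_j,q_j\le N$. We choose the constant $E_0$ so that $\min_U\rho_i=0$ for all $i$. All numbers are integers, bounded by a fixed polynomial in $N$ and computable in polynomial time.

Now take $m=2k$ factories, with $S_i=\sum_jd_j$ and

$$g_i(t)=\min_{s\in U}\{\rho_i(s)+st\}.$$

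These costs are concave and nondecreasing, with $g_i(0)=0$. Customer $j$ has the penalty $f_j(y)=N|y-d_j|$. Its transportation costs are $c_{i(j)j}=N-p_j$, $c_{i'(j)j}=N-q_j$, and $c_{ij}=N$ for all other $i$. We can take $\xi_j=N$. Since $d_Q(N,N)>0$, all $\pi_i=N$, and so $V$ is polynomial in $N$.

In [P], exchange the minimization over $x$ with the choice of a slope $\lambda_i\in U$ in each $g_i$. For fixed $\lambda$, it is optimal to send customer $j$ either nothing or $d_j$ units from a cheapest factory, and the capacities allow this. The resulting cost for customer $j$ is

$$d_j\min\bigl\{N,\ \min_i(\lambda_i+c_{ij})\bigr\}=d_j\bigl(N+\min\{0,\ \lambda_{i(j)}-p_j,\ \lambda_{i'(j)}-q_j\}\bigr).$$

Hence $v^*=\min E-E_0+N\sum_jd_j$. The cost of a $\frac12$-optimal solution therefore decides whether the graph has a $k$-clique. Since $m=2k$, and $n$, $V$ and $\Lambda$ are polynomial in $N$, the supposed algorithm would contradict [2]. □

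## 7. Conclusions

For the production-transportation problem under (A1)–(A3), we have replaced the qualitative convergence guarantee of Holmberg and Tuy by an explicit $O(1/k^2)$ bound on the gap. The new method uses the same kind of convex subproblem, accepts approximate solutions of it, and admits jumps at any breakpoint. For $n\ge m\ge2$, this rate cannot be reached by changing the branching rule of the original method. The original method, in turn, remains convergent without any concavity.

The price of the better exponent is the factor $R$. By Theorem 3, under the Exponential Time Hypothesis, an exponent linear in $m$ cannot be avoided altogether. The results are worst-case bounds, and we make no claim about practical performance on instances as large as those solved in [6]. For such instances the districts would have to be generated only when needed.
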